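# A Sharp Uncertainty Principle for Nondegenerate Stochastic Constraint-Coupled Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Agents that learn a policy under an average coupling constraint commit two errors: the time average of the constraint along the run, and its expected value under the current policy. We ask how small both can be at once. We consider possibly nonconvex problems with positive optimal multipliers and unique Lagrangian minimizers. Let $H$ and $V$ be the root mean squares of the two errors, scaled by $\sqrt t$ and averaged on a logarithmic time scale. Let $\sigma^2>0$ be the variance of the constraint under the optimal policy. For almost every distribution of the environment, an algorithm with finite $V$ whose policies become optimal obeys $2HV\ge\sigma^2+H^2$. If its time average is feasible at all large times, it obeys $V^2\ge2\sigma^2$. When the local dual functions are smooth and their sum is strongly concave at the optimum, both bounds are attained: the first by a distributed dual subgradient scheme with weighted averaging, the second by adding feedback from delayed network-wide sums.**

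***Index Terms*— Optimization algorithms, Distributed control, Stochastic approximation, Fundamental limits**

## I. Introduction

We study networks of agents that choose local policies to minimize an expected cost, while sharing resources through a constraint imposed in expectation. Camisa, Notarnicola and Notarstefano [1] proposed a distributed stochastic dual subgradient algorithm for this set-up. They display its feasibility through a *horizontal* average over time and a *vertical* average over the environment [1, Fig. 2], and remark that convergence can be slow. The first average measures the resources already consumed. The second measures what would be consumed if learning stopped now. We ask whether any algorithm can make both small together.

**Literature.** The algorithm in [1] builds on distributed dual decomposition [2] and ergodic resource allocation [3]. The vertical error alone is a classical subject in stochastic approximation. Its best constant appears in [4], is achieved by averaging [5], and is locally minimax [6]. Almost sure quadratic laws are given in [4], [7], and lower bounds for almost every parameter in [8], [9].

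Trade-offs with an accumulated imbalance are also known. Examples are Fürth's uncertainty relation for diffusions [10], biased coin designs [11], and the square-root law between cost and backlog in queues [12], [13]. These apply even when the statistics are known, so they do not account for learning. Learned multipliers are combined with backlog feedback in [14], [15]. Closest to our question, [16] shows that subgradient steps which learn well can make poor online decisions, and improves the order of the regret by separating the two tasks. That work, like [17], [18], studies regret over a fixed horizon. To the best of our knowledge, the exact joint limit on the two errors, over all algorithms, has not been determined.

**Contributions.** We assume positive optimal multipliers and unique Lagrangian minimizers, but no convexity. For every algorithm whose policies become optimal, and almost every distribution, we bound the vertical error from below by a Fisher information of the horizontal error. We also prove

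$$V\ \ge\ \frac12\Big(H+\frac{\sigma^2}{H}\Big),$$

which strengthens both the statistical bound $V\ge\sigma$ and the Fürth-type bound $2HV\ge|\sigma^2-H^2|$. Under an additional smoothness and curvature condition on the dual problem, we show that:

1. the algorithm in [1], with step-sizes $K/t^\gamma$, attains the limiting form $2HV=\sigma^2$ on its own time scale, along the eigenvectors of the dual Hessian;
2. local weighted averaging attains the entire curve, in all directions and with no additional communication;
3. keeping the time average feasible at all large times exactly doubles the least possible $V^2$.

**Organization.** Section II defines the two errors. Section III proves the lower bounds, and Section IV gives algorithms that attain them. Section V contains a worked example.

## II. Two Measures of Feasibility

In this section we recall the problem and specify the algorithms to be compared.

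### A. Problem Set-up

Let $\mathrm w$ have law $P$ on $\mathcal W\subseteq\mathbb R^q$. Agent $i\in\{1,\dots,N\}$ chooses a measurable policy $\chi_i:\mathcal W\to X_i$. Write $f(x;w)=\sum_if_i(x_i;w)$ and $g(x;w)=\sum_ig_i(x_i;w)\in\mathbb R^p$. The problem is

$$\min_{\chi}\ F(\chi)\triangleq\mathbb E[f(\chi(\mathrm w);\mathrm w)]\quad\text{subj. to}\quad\mathbb E[g(\chi(\mathrm w);\mathrm w)]\le0. \tag{1}$$

The following assumption holds throughout.

*Assumption 2.1:* Each $X_i\subset\mathbb R^{n_i}$ is compact, and $f_i,g_i$ are continuous and bounded. □

We call the law $P$ *nondegenerate* if it satisfies the next condition.

*Assumption 2.2:* There is $\mu^\star\in\mathbb R^p$ with positive entries such that $f(\cdot;w)+\mu^{\star\top}g(\cdot;w)$ has a unique minimizer $\chi^\star(w)$ on $\prod_iX_i$ for $P$-almost every $w$. Moreover, $g^\star(w)\triangleq g(\chi^\star(w);w)$ has zero mean. □

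Thus all resources have a positive price, and the policy recovery formula of [1] is unambiguous. By weak duality, $\chi^\star$ solves (1). Set $f^\star=F(\chi^\star)$ and $\Sigma=\mathbb E[g^\star g^{\star\top}]$.

### B. Online Algorithms and Their Errors

Let $w^1,w^2,\dots$ be independent samples from $P$. An *algorithm* chooses a policy $\chi^t(\cdot)$, jointly measurably, from $w^1,\dots,w^{t-1}$ and an independent random seed. These data generate $\mathcal F^t$. It then applies $\chi^t(w^t)$. It may be centralized and have unlimited memory and computation. Its horizontal and vertical errors are

$$h^t=\frac{S^t}{t},\qquad S^t=\sum_{k<t}g(\chi^k(w^k);w^k),\qquad b^t=\int g(\chi^t(w);w)\,dP(w).$$

Both signs matter, since unused resources are paid for through $F(\chi^t)-f^\star\ge-\mu^{\star\top}b^t$. The event that the policies become optimal, at any rate, is

$$\mathcal A=\Big\{\limsup_tF(\chi^t)\le f^\star,\ \ \limsup_tb^t\le0\Big\}.$$

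Fix a direction $u\in\mathbb R^p$, for instance a coordinate vector $\mathrm e_j$, and put

$$z_t=\sqrt t\,u^\top h^t,\qquad y_t=\sqrt t\,u^\top b^t,\qquad\sigma^2=u^\top\Sigma u.$$

With $L_T=\sum_{t\le T}1/t$, denote logarithmic averages by $\langle s_t\rangle_T=L_T^{-1}\sum_{t\le T}s_t/t$. For $\beta\ge0$ define

$$H_\beta^2=\limsup_T\langle t^\beta z_t^2\rangle_T,\qquad V_\beta^2=\limsup_T\langle t^{-\beta}y_t^2\rangle_T. \tag{2}$$

We write $H=H_0$ and $V=V_0$. Thus $H^2$ and $V^2$ are the coefficients of $\log T$ in the cumulative squared errors. A positive $\beta$ describes a horizontal error of order $t^{-(1+\beta)/2}$ and a vertical error of order $t^{-(1-\beta)/2}$.

### C. Unknown Distribution

An algorithm could guess $P$ and always apply $\chi^\star$, obtaining $V=0$ for that law. We exclude such luck by perturbing the law at random.

Fix any reference law $P_0$. Choose bounded Lipschitz functions $\varphi_1,\varphi_2,\dots$, with zero mean and positive variance under $P_0$, that are dense among the zero-mean functions in $L^2(P_0)$. Choose $\epsilon_k>0$, as small as desired, with $\sum_k\epsilon_k(\|\varphi_k\|_\infty+\operatorname{Lip}\varphi_k)\le1/2$. Set

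$$dP_\theta=\Big(1+\sum_k\theta_k\varphi_k\Big)dP_0. \tag{3}$$

A property holds for *almost every law* if it holds for $P_\theta$ with probability one when the $\theta_k$ are independent and uniform on $[-\epsilon_k,\epsilon_k]$. The algorithm may know everything except $\theta$. The exceptional set may depend on the algorithm and on $u$.

## III. The Uncertainty Principle

In this section we first quantify the feedback needed to hold down the time average. We then show that the error due to learning comes on top of this feedback.

The symbols $O$ and $o$ refer to individual sample paths. We repeatedly use the martingale strong law: a square-integrable martingale with predictable variation $A_T$ is $o(A_T)+O(1)$ almost surely.

### A. Balance Identities

*Lemma 3.1:* Let $P$ be nondegenerate. Almost surely on $\mathcal A$, we have $g(\chi^t(\cdot);\cdot)\to g^\star$ in $L^2(P)$, $b^t\to0$ and $h^t\to0$.

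*Proof:* The excess of $f+\mu^{\star\top}g$ at $\chi^t(w)$ over its minimum is nonnegative. Its integral is $F(\chi^t)+\mu^{\star\top}b^t-f^\star$, which tends to zero on $\mathcal A$. Every subsequence therefore has a further subsequence along which the excess vanishes almost everywhere. Along it, compactness and uniqueness give $\chi^t(w)\to\chi^\star(w)$. Bounded convergence proves the first two claims, and the martingale strong law gives the third. ∎

*Lemma 3.2:* Let $P$ be nondegenerate and $\psi\in C_c^2(\mathbb R)$. Almost surely on $\mathcal A$,

$$2\langle y_t\psi(z_t)\rangle_T=\langle z_t\psi(z_t)-\sigma^2\psi'(z_t)\rangle_T+o(1), \tag{4a}$$

$$2\langle y_tz_t\rangle_T=\langle z_t^2\rangle_T-\sigma^2+\frac{z_{T+1}^2}{L_T}+o\big(1+\langle z_t^2\rangle_T\big). \tag{4b}$$

*Proof:* The variable $\Gamma_t=u^\top(S^{t+1}-S^t)$ is bounded and has conditional mean $y_t/\sqrt t$. By Lemma 3.1, its conditional second moment tends to $\sigma^2$. Since $z_t=O(\sqrt t)$,

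$$z_{t+1}-z_t=\frac{\Gamma_t}{\sqrt t}-\frac{z_t}{2t}+O(t^{-3/2}). \tag{5}$$

Let $\phi$ be a primitive of $\psi$, so that $\phi$ is bounded. Taylor's formula and the compact support of $\psi'$ give

$$\phi(z_{t+1})-\phi(z_t)=\psi(z_t)\Big(\frac{\Gamma_t}{\sqrt t}-\frac{z_t}{2t}\Big)+\frac{\psi'(z_t)\Gamma_t^2}{2t}+O(t^{-3/2}).$$

Sum over $t\le T$ and replace $\Gamma_t,\Gamma_t^2$ by their conditional means. The error is a martingale with predictable variation $O(L_T)$. Dividing by $L_T$ proves (4a).

For (4b), use the identity

$$z_{t+1}^2-z_t^2=\frac{2\sqrt t\,z_t\Gamma_t+\Gamma_t^2-z_t^2}{t+1}.$$

The numerator is $o(t)$ because $h^t\to0$. Replacing $t+1$ by $t$ therefore changes the sum by $o(L_T)$. The martingale part now has predictable variation $O(1+L_T\langle z_t^2\rangle_T)$, and the claim follows. ∎

These identities settle the case of unequal rates, where Fürth's constant [10] appears.

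*Proposition 3.3:* Let $P$ be nondegenerate and $\beta>0$. Almost surely on $\mathcal A$, if $H_\beta$ and $V_\beta$ are finite, then

$$2H_\beta V_\beta\ge\sigma^2. \tag{6}$$

*Proof:* Summing over dyadic blocks shows that $H_\beta<\infty$ implies $\sum_tz_t^2/t<\infty$. Hence $\langle z_t^2\rangle_T\to0$, and $z_{T+1}\to0$ along a subsequence. Along it, (4b) gives $2\langle y_tz_t\rangle_T\to-\sigma^2$. Apply Cauchy–Schwarz. ∎

### B. The Cost of Learning

The key observation is that $z_t$ can be computed from the data. Hence subtracting any function of it from $y_t$ still leaves the error of an estimator of the unknown law.

Let $\Psi$ be a countable family containing the maps $z\mapsto\lambda z$ for rational $\lambda$. Its remaining members belong to $C_c^2(\mathbb R)$ and approximate every $C_c^1$ function in the $C^1$ norm, with supports in a common compact set.

*Lemma 3.4:* Fix an algorithm and $u$. For almost every law, if the law is nondegenerate and $\sigma>0$, then almost surely on $\mathcal A$,

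$$\liminf_T\big\langle(y_t-\psi(z_t))^2\big\rangle_T\ge\sigma^2\qquad\forall\psi\in\Psi. \tag{7}$$

*Proof:* Fix $k$ and freeze all coordinates of $\theta$ except $\vartheta=\theta_k$. The density in (3) is $\pi_\vartheta=\pi_0+\vartheta\varphi_k\in[1/2,3/2]$. Its Fisher information is $I_k=\int\varphi_k^2/\pi_\vartheta\,dP_0$.

First, let $\hat\vartheta_t\in[-\epsilon_k,\epsilon_k]$ be any $\mathcal F^t$-measurable estimator, and set $D_T=\sum_{t\le T}(\hat\vartheta_t-\vartheta)^2$. We claim that for almost every $\vartheta$, almost surely,

$$\hat\vartheta_t\to\vartheta\quad\Longrightarrow\quad\liminf_TD_T/\log T\ge1/I_k. \tag{8}$$

This is a pathwise form of Rissanen's bound [8], and we follow his counting idea. Let $\mathbb Q$ be the law of the run in which $w^t$ has conditional density $\pi_{\hat\vartheta_t}$. It does not depend on $\vartheta$. The likelihood ratio of the true run with respect to $\mathbb Q$ is

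$$\Lambda_T=\prod_{t\le T}\frac{\pi_\vartheta(w^t)}{\pi_{\hat\vartheta_t}(w^t)}.$$

An affine function $\tilde\vartheta_T$ of the sample mean of $\varphi_k$ is unbiased for $\vartheta$, with variance at most $C/T$. For $\delta>0$, Chebyshev's inequality and a change of measure give

$$\mathbb P_\vartheta(\Lambda_T\le T^{1/2-2\delta})\le CT^{-2\delta}+T^{1/2-2\delta}\,\mathbb Q\big(|\tilde\vartheta_T-\vartheta|\le T^{\delta-1/2}\big).$$

The integral of the right-hand side over $\vartheta$ is $O(T^{-\delta})$. By Borel–Cantelli, $\liminf\log\Lambda_T/\log T\ge1/2$ along $T=2^n$, almost surely for almost every $\vartheta$.

The increments of $\log\Lambda_T$ have conditional mean $\frac12I_k(\hat\vartheta_t-\vartheta)^2+O(|\hat\vartheta_t-\vartheta|^3)$ and conditional variance $O((\hat\vartheta_t-\vartheta)^2)$. If $\hat\vartheta_t\to\vartheta$, it follows that $\log\Lambda_T=(I_k/2+o(1))D_T+O(1)$. Since $D_T$ is nondecreasing, (8) follows.

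Second, write $u^\top b^t=\kappa_t^0+\vartheta\kappa_t^1$, where $\kappa_t^0$ and $\kappa_t^1$ are the integrals of $u^\top g(\chi^t(w);w)$ against $\pi_0\,dP_0$ and $\varphi_k\,dP_0$. Both can be computed without knowing $\vartheta$. Define

$$\hat\vartheta_t=\frac{\psi(z_t)/\sqrt t-\kappa_t^0}{\kappa_t^1},$$

truncated to $[-\epsilon_k,\epsilon_k]$ and set to zero if $\kappa_t^1=0$. The event in (8) is jointly measurable in $\theta$ and the sample path. By Fubini, (8) holds for almost every $\theta$, simultaneously for all $k$ and all $\psi\in\Psi$.

Suppose that such a $P_\theta$ is nondegenerate. On $\mathcal A$, Lemma 3.1 gives $\kappa_t^1\to\kappa_k\triangleq\int u^\top g^\star\varphi_k\,dP_0$. It also gives $u^\top b^t-\psi(z_t)/\sqrt t\to0$. If $\kappa_k\ne0$, then $\hat\vartheta_t\to\vartheta$ and, since $\vartheta$ is almost surely interior, eventually

$$y_t-\psi(z_t)=\sqrt t\,\kappa_t^1(\vartheta-\hat\vartheta_t).$$

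Thus the left-hand side of (7) is at least $\kappa_k^2/I_k$ for every $k$.

Finally, choose a sequence of the $\varphi_k$ converging in $L^2(P_0)$ to the zero-mean function $u^\top g^\star\,dP_\theta/dP_0$. Both $\kappa_k$ and $I_k$ tend to $\sigma^2$, which proves (7). ∎

### C. Main Inequality

Let $\rho_T=L_T^{-1}\sum_{t\le T}\delta_{z_t}/t$ be the empirical law of the scaled horizontal error. For a probability measure $\rho$, define

$$\mathcal I(\rho)=\sup_{\psi\in C_c^1}\int J_\psi\,d\rho,\qquad J_\psi(z)=z\psi(z)-\sigma^2\psi'(z)-\psi(z)^2.$$

If $\rho$ has a positive $C^1$ density, integration by parts gives $\mathcal I(\rho)=\frac14\int(z+\sigma^2\rho'/\rho)^2d\rho$. This is $\sigma^4/4$ times the Fisher information relative to $\mathcal N(0,\sigma^2)$, a functional of Donsker–Varadhan type [19].

*Theorem 3.5 (Uncertainty principle):* Fix an algorithm and $u$. For almost every law, if the law is nondegenerate and $\sigma>0$, the following hold almost surely on $\mathcal A\cap\{V<\infty\}$.

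*(i)* $H$ is finite, and

$$2HV\ge\sigma^2+H^2. \tag{9}$$

*(ii)* Every weak limit point $\rho$ of $\rho_T$ satisfies $V^2\ge\sigma^2+\mathcal I(\rho)$.

*(iii)* If $u^\top h^t\le0$ for all large $t$, then $V^2\ge2\sigma^2$. □

*Proof:* By (4b) and Cauchy–Schwarz,

$$(1-o(1))\langle z_t^2\rangle_T\le\sigma^2+2\langle y_t^2\rangle_T^{1/2}\langle z_t^2\rangle_T^{1/2}+o(1).$$

Hence $H<\infty$ and $\{\rho_T\}$ is tight.

Take $T$ along a sequence attaining $H^2$. For each fixed $\epsilon\in(0,1)$, the interval $(T,T^{1+\epsilon}]$ has harmonic mass asymptotic to $\epsilon\log T$. It therefore contains an index $T'+1$ with $z_{T'+1}^2=O(1/\epsilon)$. Also $\langle z_t^2\rangle_{T'}\ge H^2/(1+\epsilon)-o(1)$. A diagonal choice gives $T_n\to\infty$ with

$$\langle z_t^2\rangle_{T_n}\to H^2,\qquad z_{T_n+1}^2/L_{T_n}\to0.$$

Along $T_n$, (4b) yields $2\langle y_tz_t\rangle_{T_n}\to H^2-\sigma^2$. Expanding (7) with $\psi(z)=\lambda z$ gives

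$$V^2-\sigma^2-\lambda(H^2-\sigma^2)+\lambda^2H^2\ge0$$

for all rational, hence all real, $\lambda$. Thus $(H^2-\sigma^2)^2\le4H^2(V^2-\sigma^2)$, which is (9).

Next, write $y^2=(y-\psi)^2+2y\psi-\psi^2$. For compactly supported $\psi\in\Psi$, (7) and (4a) give

$$\langle y_t^2\rangle_T\ge\sigma^2+\int J_\psi\,d\rho_T-o(1). \tag{10}$$

Uniform approximation of $J_\psi$ extends (10) to all $\psi\in C_c^1$. This proves *(ii)*.

In case *(iii)*, any limit point $\rho$ is supported on $(-\infty,0]$. For $a\in(0,1)$ and $\epsilon>0$, put $r=\epsilon-z$ and $\psi(z)=-a\sigma^2/r$ on this half-line. Then

$$J_\psi=a\sigma^2-\frac{a\epsilon\sigma^2}{r}+\frac{a(1-a)\sigma^4}{r^2}\ \ge\ a\sigma^2-\frac{a\epsilon^2}{4(1-a)}.$$

Multiply $\psi$ by smooth cutoffs $\omega(z/n)$, with $\omega=1$ near zero, and extend the products to $C_c^1(\mathbb R)$. On the half-line, the resulting integrands are uniformly bounded and converge to $J_\psi$. So the displayed bound holds for $\mathcal I(\rho)$. Letting $\epsilon\to0$ and then $a\to1$ gives $\mathcal I(\rho)\ge\sigma^2$, and *(iii)* follows from *(ii)*. ∎

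With zero in place of $\sigma^2$ in (7), the same proof gives only $2HV\ge|\sigma^2-H^2|$, for every nondegenerate law. Having to learn the law turns this difference into a sum.

## IV. Algorithms Attaining the Bounds

In this section we show that all the bounds are sharp when the dual problem is smooth and curved at its optimum.

### A. Distributed Algorithm Description

For $\mu\in\mathbb R^p$, let $\xi_i(\mu;w)$ be a Borel selection of minimizers of $f_i(\cdot;w)+\mu^\top g_i(\cdot;w)$ on $X_i$. Let $q_i(\mu)$ be the expected minimum and $q=\sum_iq_i$. The vector $G_i(\mu)=\mathbb E[g_i(\xi_i(\mu;\mathrm w);\mathrm w)]$ is a supergradient of $q_i$.

*Assumption 4.1:* The weight matrix $[a_{ij}]$ is doubly stochastic. Its positive entries are the diagonal and the edges of a connected undirected graph. The step-size is $\alpha^t=Kt^{-\gamma}$, with $K>0$ and $1/2<\gamma<1$. □

*Assumption 4.2:* The law is nondegenerate, and

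$$G_i(\mu)=G_i(\mu^\star)-M_i(\mu-\mu^\star)+O(\|\mu-\mu^\star\|^2)$$

for symmetric matrices $M_i$ with $M=\sum_iM_i\succ0$. □

Algorithm 1 runs the iteration of [1] in the background and acts on a local average of its prices. The averaging rule is the polynomial-decay rule of [20], and the separation between learning and acting is as in [16].

---

**Algorithm 1** Averaged Distributed Stochastic Dual Subgradient

**Initialization:** $\tilde\mu_i^1=\mu_i^1\ge0$, a common gain $c>1/2$, and $c_t=c/(t+c)$

**For** $t=1,2,\dots$

Observe $w^t$ and apply $\xi_i(\tilde\mu_i^t;w^t)$

Gather the neighbors' prices $\mu_j^t$ and update

$$v_i^t=\sum_ja_{ij}\mu_j^t \tag{11a}$$

$$\mu_i^{t+1}=\big[v_i^t+\alpha^tg_i(\xi_i(v_i^t;w^t);w^t)\big]_+ \tag{11b}$$

$$\tilde\mu_i^{t+1}=(1-c_t)\tilde\mu_i^t+c_t\mu_i^t \tag{11c}$$

---

The *original algorithm* of [1] consists of (11a)–(11b) and applies $\xi_i(v_i^t;w^t)$.

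By compactness and uniqueness, $\xi_i(\mu;w)\to\chi_i^\star(w)$ as $\mu\to\mu^\star$, for almost every $w$. Hence $\mathcal A$ holds whenever the prices used for acting tend to $\mu^\star$.

### B. Dual Estimates

Let $\bar\mu^t$ be the network mean of the $\mu_i^t$, $d^t=\bar\mu^t-\mu^\star$, and $\bar\alpha^t=\alpha^t/N$. Set $\hat g^t=\sum_ig_i(\xi_i(v_i^t;w^t);w^t)$ and $\hat m^t=\hat g^t-\mathbb E[\hat g^t\mid\mathcal F^t]$. The next two lemmas are standard in type (cf. [1], [7]). We prove the forms that we need.

*Lemma 4.1:* Under Assumptions 4.1 and 4.2, almost surely $\mu_i^t-\bar\mu^t=O(t^{-\gamma})$ and $d^t=O(t^{-\gamma/2}\sqrt{\log t})$. Moreover, for large $t$,

$$\frac{d^{t+1}-d^t}{\bar\alpha^t}=\hat g^t=-Md^t+\hat m^t+O(t^{-\gamma}\log t). \tag{12}$$

*Proof:* Step (11a) contracts the disagreement by a fixed factor, and (11b) adds $O(\alpha^t)$. This gives the first bound. Nonexpansiveness of the projection and the supergradient inequality then give

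$$\mathbb E\Big[\sum_i\|\mu_i^{t+1}-\mu^\star\|^2\,\Big|\,\mathcal F^t\Big]\le\sum_i\|\mu_i^t-\mu^\star\|^2-2\alpha^t\big(q(\mu^\star)-q(\bar\mu^t)\big)+C(\alpha^t)^2.$$

Since $M\succ0$, the maximizer of $q$ is unique. The almost-supermartingale theorem [21] therefore gives $\mu_i^t\to\mu^\star$. As $\mu^\star>0$, the projections are eventually inactive. Thus (12) holds with remainder $O(\|d^t\|^2+t^{-\gamma})$.

Let $\lambda>0$ be the smallest eigenvalue of $M$. Define $\ell^1=0$ and $\ell^{t+1}=(I-\bar\alpha^tM)\ell^t+\bar\alpha^t\hat m^t$. The squared norms of the coefficients of the $\hat m^k$ in $\ell^t$ sum to $O(t^{-\gamma})$. Azuma's inequality and Borel–Cantelli give $\|\ell^t\|^2=O(t^{-\gamma}\log t)$.

The norm $s_t=\|d^t-\ell^t\|$ tends to zero, so eventually

$$s_{t+1}\le(1-\lambda\bar\alpha^t/2)s_t+C\bar\alpha^tt^{-\gamma}\log t.$$

Since $1/t=o(\bar\alpha^t)$, induction gives $s_t=O(t^{-\gamma}\log t)$. The remaining claims follow. ∎

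*Lemma 4.2:* Let $\mathcal F^t$-measurable vectors satisfy

$$\nu^{t+1}=\nu^t+\frac{B\nu^t+o(1+\|\nu^t\|)}t+\frac{n^t}{\sqrt t}.$$

Suppose that $B$ is Hurwitz and that the $n^t$ are bounded martingale differences whose conditional covariances tend to $Q$. Then almost surely $\nu^t=O(\sqrt{\log\log t})$ and $\langle\nu^t\nu^{t\top}\rangle_T\to\Pi$, where $B\Pi+\Pi B^\top+Q=0$.

*Proof:* By Azuma's maximal inequality and Borel–Cantelli, the partial sums of $n^t/\sqrt t$ within $[2^k,2^{k+1}]$ are $O(\sqrt{\log k})$. Subtract them from $\nu^t$, and use a quadratic norm in which $\|I+B/t\|\le1-\lambda/t$ for large $t$, with $\lambda>0$. Throughout the block this gives

$$\|\nu^t\|\le(2^k/t)^{\lambda/2}\|\nu^{2^k}\|+O(\sqrt{\log k}),$$

which proves the first claim.

Now sum the increments of $\nu^t\nu^{t\top}$. The boundary term is $o(L_T)$. With $\Pi_T=\langle\nu^t\nu^{t\top}\rangle_T$, the martingale strong law gives $B\Pi_T+\Pi_TB^\top+Q=o(1+\operatorname{tr}\Pi_T)$. The Lyapunov operator is invertible, so $\Pi_T\to\Pi$. ∎

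### C. Equality in the Uncertainty Principle

*Theorem 4.3:* Let Assumptions 4.1 and 4.2 hold, and let $u$ be an eigenvector of $M$ with eigenvalue $\lambda$. Put $\beta=1-\gamma$ and $\kappa=\lambda K/N$. Almost surely, the original algorithm satisfies $\mathcal A$ and

$$H_\beta^2=\frac{\sigma^2}{2\kappa},\qquad V_\beta^2=\frac{\kappa\sigma^2}{2}.$$

Hence it attains equality in (6). □

*Proof:* Here $S^t=\sum_{k<t}\hat g^k$. Summation by parts in (12) gives

$$S^t=\frac{d^t}{\bar\alpha^t}-\sum_{k=2}^t\Big(\frac1{\bar\alpha^k}-\frac1{\bar\alpha^{k-1}}\Big)d^k+O(1). \tag{13}$$

Thus $S^t=O(t^{\gamma/2}\sqrt{\log t})$ and $z_t\to0$. Summing the second equality in (12) and using Azuma's inequality then gives $\sum_{k\le t}d^k=O(\sqrt{t\log t})$.

The weights in (13) are $O(k^{\gamma-1})$, with differences $O(k^{\gamma-2})$. A second summation by parts bounds the sum in (13) by $O(t^{\gamma-1/2}\sqrt{\log t})=o(t^{\gamma/2})$. Since $b^t=-Md^t+o(t^{-\gamma/2})$, we obtain

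$$t^{-\beta/2}y_t=-\kappa\,t^{\beta/2}z_t+o(1).$$

Finally, (4b) and $z_t\to0$ give $\langle y_tz_t\rangle_T\to-\sigma^2/2$. Both limits follow. ∎

With one coupling constraint, the eigenvector condition is automatic. The step-size then moves error from one average to the other, while the product stays at its minimum.

*Theorem 4.4:* Let Assumptions 4.1 and 4.2 hold. For every $u$ and $c>1/2$, Algorithm 1 almost surely satisfies $\mathcal A$ and

$$H^2=\frac{\sigma^2}{2c-1},\qquad V^2=\frac{c^2\sigma^2}{2c-1}. \tag{14}$$

For $\sigma>0$, these pairs cover the whole curve $2HV=\sigma^2+H^2$. □

*Proof:* The filter (11c) gives time $k$ a weight $O(k^{c-1}t^{-c})$. Let $\tilde d^t$ be the network mean of $\tilde\mu_i^t-\mu^\star$. By Lemma 4.1, the disagreement among the $\tilde\mu_i^t$ and the quantity $\|\tilde d^t\|^2$ are both $o(t^{-1/2})$. Define

$$\eta^t=M\tilde d^t+c_td^t/\bar\alpha^t.$$

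The second term is $o(t^{-1/2})$, so Assumption 4.2 gives $b^t=-\eta^t+o(t^{-1/2})$. Substituting (12) into (11c) yields

$$\eta^{t+1}=(1-c_t)\eta^t+c_t\hat m^t+\frac{c_t^2d^t}{\bar\alpha^t}+\Big(\frac{c_{t+1}}{\bar\alpha^{t+1}}-\frac{c_t}{\bar\alpha^t}\Big)d^{t+1}+O\Big(\frac{\log t}{t^{1+\gamma}}\Big).$$

The last three terms are $o(t^{-3/2})$.

Together with (5), this puts $\nu^t=(\sqrt t\,u^\top\eta^t,z_t)$ in the form of Lemma 4.2. By Lemma 3.1, the background noise and the acting noise both differ from $g^\star(w^t)$ by terms with vanishing conditional second moment. Therefore

$$B=\begin{bmatrix}\frac12-c&0\\-1&-\frac12\end{bmatrix},\qquad Q=\sigma^2\begin{bmatrix}c^2&c\\c&1\end{bmatrix},\qquad\Pi=\frac{\sigma^2}{2c-1}\begin{bmatrix}c^2&c-1\\c-1&1\end{bmatrix}.$$

Since $y_t=-\sqrt t\,u^\top\eta^t+o(1)$, (14) follows. ∎

The agents need to know neither $M$ nor $\Sigma$. The Pareto-optimal gains are $c\ge1$, and $c=1$ is ordinary Polyak–Ruppert averaging. For later use, the proof shows that when $c=1$,

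$$\eta^t=O\big(\sqrt{\log\log t/t}\big),\qquad\sum_{t\le T}(\eta_j^t)^2=(\sigma_j^2+o(1))\log T, \tag{15}$$

where $\sigma_j^2=\Sigma_{jj}$.

### D. Feasibility at All Large Times

Theorem 4.3 of [1] gives feasibility of the time average in the limit. We now obtain it at all large times, at the price required by Theorem 3.5*(iii)*.

Run (11) with $c=1$. From the background iteration, form the estimates

$$\hat s_j^t=\frac1t\sum_{k<t}(\hat g_j^k)^2,\qquad\hat M^t\mathrm e_j=-\frac1t\sum_{k<t}k^{1/8}\sum_ig_i\big(\xi_i(\mu_i^k+k^{-1/8}\mathrm e_j;w^k);w^k\big).$$

Lemma 4.1, Assumption 4.2 and the strong law for martingale differences with variances $O(k^{1/4})$ give $\hat s_j^t\to\sigma_j^2$ and $\hat M^t\to M$.

These estimates and $S^t$ involve network-wide sums. Aggregation along a spanning tree makes them available to every agent after a fixed delay $\tau$. For $t>\tau$, agent $i$ now acts at the price

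$$\tilde\mu_i^t+(\hat M^{t-\tau})^\dagger r^t,\qquad r_j^t=\frac{\hat s_j^{t-\tau}}{\max\{-S_j^{t-\tau},\,t^{1/8}\}}, \tag{16}$$

where $\dagger$ denotes the pseudoinverse. The feedback imitates the classical drift $\sigma^2/x$ of a Brownian motion conditioned to stay positive.

*Theorem 4.5:* Let Assumptions 4.1 and 4.2 hold, with all $\sigma_j>0$. Under (16), almost surely $\mathcal A$ holds and $h^t<0$ componentwise for all large $t$. Moreover, $V^2=2\sigma_j^2$ for every $u=\mathrm e_j$. □

*Proof:* The acting prices tend to $\mu^\star$, so $\mathcal A$ holds. Define the reserve $R_j^t=-S_j^t$, its truncation $\bar R_j^t=\max\{R_j^t,t^{1/8}\}$, and $\underline R_t=\min_j\bar R_j^t$. The increments of $R_j^t$ are bounded, so the delay changes $\bar R_j^t$ by a factor $1+o(1)$. Their conditional second moments tend to $\sigma_j^2$. By Assumption 4.2, their conditional means are

$$-b_j^t=\frac{\sigma_j^2}{\bar R_j^t}+\eta_j^t+o\big(t^{-1/2}+\underline R_t^{-1}\big). \tag{17}$$

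Dropping the positive first term and summing gives $R_j^t\ge-o(t^{7/8})$.

First, we show that the reserves become and stay positive. Let $\phi_t(x)=x^{-1/2}$ for $x\ge t^{1/8}$, continued to the left by its tangent line. Then $0\le\phi_{t+1}\le\phi_t$. With $\bar x=\max\{x,t^{1/8}\}$, we have

$$\phi_t'(x)=-\tfrac12\bar x^{-3/2},\qquad 0\le\phi_t''(x)\le\tfrac34\bar x^{-5/2}\quad\text{a.e.}$$

Set $\Phi_t=\sum_j\phi_t(R_j^t)$. In Taylor's formula, the feedback and the noise together contribute at most $(-\frac12+\frac38+o(1))\sigma_j^2(\bar R_j^t)^{-5/2}$. Hence, for some $\delta>0$ and all large $t$,

$$\mathbb E[\Phi_{t+1}\mid\mathcal F^t]-\Phi_t\le-\delta\underline R_t^{-5/2}+C\underline R_t^{-3/2}\big(\|\eta^t\|+t^{-1/2}\big).$$

The lower bound on $R_j^t$ also gives $\Phi_t/t\le C\underline R_t^{-1/2}/t+o(\underline R_t^{-5/2})$. Young's inequality and (15) now imply that, eventually,

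$$\mathbb E[(t+1)^{1/8}\Phi_{t+1}\mid\mathcal F^t]-t^{1/8}\Phi_t\le Ct^{-9/8}\log^2t.$$

A nonnegative adapted process converges almost surely on the event that the positive parts of its conditional drifts are summable [21]. Thus $\Phi_t=O(t^{-1/8})$. Since $\phi_t(x)\ge t^{-1/16}$ for $x\le t^{1/8}$, we obtain $R_j^t>t^{1/8}$ for all large $t$.

Second, we compute $V$. Put $W_T=\sum_{t\le T}\underline R_t^{-2}$. Expand $\log R_j^t$ to second order and use (17). The martingale part has predictable variation $O(W_T)$, so

$$2\log R_j^{T+1}=\sum_{t\le T}\Big(\frac{\sigma_j^2}{(\bar R_j^t)^2}+\frac{2\eta_j^t}{\bar R_j^t}\Big)+o(\log T+W_T). \tag{18}$$

Sum over $j$. The bound $R_j^T=O(T)$, (15) and Cauchy–Schwarz give $W_T=O(\log T)$. Squaring (17) and comparing with (18) then yields

$$\sum_{t\le T}(b_j^t)^2=\sigma_j^2\log T+2\sigma_j^2\log R_j^{T+1}+o(\log T). \tag{19}$$

In particular, this sum is $O(\log T)$. Cauchy–Schwarz and Azuma's inequality give $R_j^T=O(\sqrt{T\log T})$. Conversely, $W_T=O(\log T)$ forces $R_j^T/\sqrt T$ to stay away from zero along a subsequence. Hence $\limsup_T\log R_j^T/\log T=1/2$, and (19) gives $V^2=2\sigma_j^2$. ∎

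The same construction attains the Fisher information bound for other shapes of the horizontal error.

*Proposition 4.6:* Let Assumption 4.1 hold, and fix $u=\mathrm e_j$ and $\psi\in C_c^2$. In (16), use instead $r^t=-\psi(z_{t-\tau})\mathrm e_j/\sqrt t$. For almost every law, if Assumption 4.2 holds and $\sigma>0$, then almost surely $\rho_T$ converges weakly to

$$\rho_\psi(dz)\propto\exp\Big(\sigma^{-2}\int_0^z(2\psi(s)-s)\,ds\Big)dz,$$

and $V^2=\sigma^2+\mathcal I(\rho_\psi)$.

*Proof:* As in (17), $y_t=\psi(z_t)-\sqrt t\,\eta_j^t+o(1)$. By (15), $V<\infty$ and $\langle(y_t-\psi(z_t))^2\rangle_T\to\sigma^2$. Hence (10) is an asymptotic equality for this $\psi$, while it remains an inequality for all other test functions. So $\psi$ attains the supremum defining $\mathcal I(\rho)$ at every limit point $\rho$. The first variation gives $\sigma^2\rho'=(2\psi-z)\rho$ in the sense of distributions. Its only probability solution is $\rho_\psi$, and both claims follow. ∎

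### E. Consequence for the Cost

For one coupling constraint, define the coefficient of the Lagrangian regret by

$$\mathcal R=\limsup_T\frac1{\log T}\sum_{t\le T}\big(F(\chi^t)+\mu^\star b^t-f^\star\big).$$

*Corollary 4.7:* Let $p=u=1$ and let Assumption 4.2 hold. Every algorithm satisfies $\mathcal R\ge V^2/(2M)$ almost surely on $\mathcal A$. Equality holds in the settings of Theorems 4.4 and 4.5.

*Proof:* Integrating the expansion of the $G_i$ gives $q(\mu^\star+\delta)=f^\star-M\delta^2/2+O(|\delta|^3)$. Use $F(\chi^t)+(\mu^\star+\delta)b^t\ge q(\mu^\star+\delta)$ with $\delta=-b^t/M$. The $t$-th summand is then at least $(1-o(1))(b^t)^2/(2M)$.

If agent $i$ acts at the price $\mu^\star+\delta_i$, the summand equals $\sum_i(M_i\delta_i^2/2+O(|\delta_i|^3))$. In both theorems the $\delta_i$ vanish and agree up to $o(t^{-1/2})$. So the summand is $(1+o(1))(b^t)^2/(2M)+o(1/t)$. ∎

## V. Worked Example

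Consider $N=30$ on/off loads with $X_i=\{0,1\}$, $f_i=-w_ix_i$ and $g_i=x_i-1/2$. Let $P_0$ be uniform on $[0,1]^{30}$. Every law (3) has a positive Lipschitz density, and $G_i(\mu)=P_\theta(w_i>\mu)-1/2$. Thus Assumption 4.2 holds for every $\theta$, although the action sets are nonconvex.

Under $P_0$, we have $\mu^\star=1/2$, $M=30$ and $\sigma^2=7.5$. The following values are exact consequences of Section IV.

| Algorithm | $H^2$ | $V^2$ | $\mathcal R$ |
|---|---|---|---|
| Algorithm 1, $c=1$ | $7.5$ | $7.5$ | $1/8$ |
| Algorithm 1, $c=2$ | $2.5$ | $10$ | $1/6$ |
| Algorithm 1, $c=8$ | $0.5$ | $32$ | $8/15$ |
| Feedback (16) | not computed | $15$ | $1/4$ |

With the step-size $t^{-0.7}$ used in [1], the original algorithm has $H_{0.3}^2=V_{0.3}^2=3.75$. Its horizontal and vertical errors have orders $t^{-0.65}$ and $t^{-0.35}$, in the sense of (2). By Proposition 3.3, no algorithm whose policies become optimal can improve either constant without worsening the other.

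## VI. Conclusions

We determined the trade-off between time-averaged and expected feasibility for nondegenerate stochastic constraint-coupled problems with a smooth, strongly curved dual optimum. For almost every distribution, the frontier is $2HV=\sigma^2+H^2$, and a distributed algorithm attains all of it. Requiring a feasible time average at all large times doubles the least mean-square vertical error. The results are asymptotic, and they do not cover zero multipliers or ties that occur with positive probability.
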